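# Collisions, Superelastic Rebounds and Finite-Time Escape in Asymmetric Networks of Cucker-Smale Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how agents rebound under the collision avoidance protocol of Somarakis, Paraskevas, Baras and Motee, when the repelling functions are multiples of one non-increasing singular profile $f$. If $\sqrt f$ is integrable at the safety distance, three or more agents collide from an open set of initial states, in every dimension. Otherwise, a solution on the line can cease to exist only by escaping to infinity. Such escapes occur. For non-integrable $\sqrt f$, we study a mirror-symmetric chain of three agents with constant weights, in which each end influences the middle agent more than it influences the opposite end. We find a critical ratio $\kappa^*\approx33.35$ of repelling gains, independent of $f$ and of the weights. On the line, every solution of the chain flocks below this ratio, and an open set of solutions reaches infinity in finite time above it. For ratios of at least $150$ there is such an open set in every dimension. The convergence theorem stated for the protocol is therefore false. When $\sqrt f$ is non-integrable, a one-sided version of the protocol achieves collision-free flocking under the classical condition on the initial data, for any number of agents, dimension and gains.

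## I. INTRODUCTION

Flocking algorithms steer a group of agents to a common velocity by pairwise averaging. In the model of Cucker and Smale [2], each of $n$ agents has a position $x_i\in\mathbb R^r$ and a velocity $v_i\in\mathbb R^r$, and
$$\dot x_i=v_i,\qquad \dot v_i=\sum_{j\ne i}w_{ij}(t,x)(v_j-v_i).\tag{1}$$
Let $S(y)=\max_{l,i,j}|y_i^{(l)}-y_j^{(l)}|$ be the largest spread of $y=(y_1,\dots,y_n)$ in a coordinate. A solution *flocks* if $S(v(t))\to0$ and $S(x(t))$ stays bounded. Conditions for flocking are known for symmetric and asymmetric weights [3], [4]. With bounded weights, however, nothing in (1) keeps the agents apart.

### A. Types of Collision Avoidance Protocols

One remedy is to make the weights singular at short distance [6]–[8]. Another, due to Cucker and Dong [5], is to add radial repelling forces, whose analysis rests on symmetry. To dispense with symmetry, Somarakis, Paraskevas, Baras and Motee [1] proposed
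$$\dot x_i=v_i,\qquad \dot v_i=\sum_{j\ne i}(w_{ij}+b_{ij})(v_j-v_i),\qquad b_{ij}=-\frac{f_{ij}(\|x_i-x_j\|^2)\langle x_i-x_j,v_i-v_j\rangle}{S(v)}.\tag{2}$$
Each $f_{ij}$ is non-integrable at a safety value $d_0>0$ and integrable at infinity. The perturbation brakes an approaching pair and accelerates a receding one.

It is stated in [1, Section III-B] that solutions of (2) are global, avoid collisions and flock whenever $w_{ij}\ge\psi(S(x))$ and
$$\frac{S(v^0)}n<\frac12\int_{S(x^0)}^\infty\psi-\max_{i\ne j}\int_{\|x_i^0-x_j^0\|^2}^\infty f_{ij}.\tag{3}$$

### B. Our Contributions

We ask at what speed an agent leaves an encounter governed by (2). The normalization by $S(v)$ makes the answer depend on the other agents, even distant ones. We take $f_{ij}=c_{ij}f$ with $f$ non-increasing, and obtain three results.

The first identifies the singularity that is needed. If $\sqrt f$ is integrable at $d_0$, a third agent can push a pair into collision, in any dimension. If it is not, a solution on the line can end only by becoming unbounded (Theorem 4).

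The second is the main result. For the three-agent chain of Assumption 5, with $\sqrt f$ non-integrable, we compute the high-speed rebound law. It does not depend on $f$ or on the weights, and asymmetric gains can make it superelastic. On the line we locate the exact gain ratio at which unconditional flocking gives way to escape in finite time. For large ratios the escape is stable in every dimension (Theorem 6). Together with Theorem 4, this contradicts the statement in [1] for every profile $f$ that we admit.

The third is a repair. We keep only the braking half of $b_{ij}$. If $\sqrt f$ is non-integrable, this gives collision-free flocking for all $n$, $r$ and gains, under a condition weaker than (3) (Theorem 10).

### C. Literature Review

Collision avoidance with symmetric singular weights is treated in [6], [7], including versions with a positive safety distance. Point collisions on directed graphs are treated in [8]. In these models the weights are non-negative, so the velocity spread cannot grow. In (2) they change sign. We know of no earlier counterexample or sharp threshold for (2).

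Escape in finite time is familiar from celestial mechanics. The second part of Theorem 4 is an analogue of von Zeipel's theorem [10]. A particle shuttling between receding partners appears in the constructions of Mather and McGehee [11] and Xia [12], and in the kinematic model of Knauf and Quaschner [13]. The gravitational examples draw their energy from a shrinking binary. Here there is no attraction, and three agents suffice.

Reducing a collision sequence to a map of velocity ratios, and then checking its transversal stability, follows the study of inelastic collapse by Zhou and Kadanoff [14]. Theorem 10 uses the functional of Ha and Liu [3] and the weighted sums of sorted states of Hendrickx and Tsitsiklis [9].

## II. PRELIMINARIES

*Notations:* We write $[n]=\{1,\dots,n\}$, $a^\pm=\max\{\pm a,0\}$, and $e_1$ for the first coordinate vector. The safety distance is $\delta=\sqrt{d_0}$, and states always satisfy $\|x_i-x_j\|>\delta$ for $i\ne j$. The letters $c,C$ denote positive constants that may change from line to line. We abbreviate $S(v)$ to $S$.

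**Assumption 1.** The weights are continuous and locally Lipschitz in $x$. They satisfy $\psi(S(x))\le w_{ij}(t,x)\le\bar w$ for a non-increasing $\psi\ge0$.

**Assumption 2.** We have $f_{ij}=c_{ij}f$ with gains $c_{ij}>0$. The profile $f:(d_0,\infty)\to(0,\infty)$ is non-increasing, locally Lipschitz, non-integrable at $d_0$ and integrable at infinity.

Put $h(\rho)=\rho f(\rho^2)$ and $H(\rho)=\int_\rho^\infty h$. Then $h(\rho)\to\infty$ as $\rho\downarrow\delta$, and $h(\rho)\to0$ as $\rho\to\infty$. With $\rho_{ij}=\|x_i-x_j\|$ we have
$$b_{ij}=-c_{ij}h(\rho_{ij})\dot\rho_{ij}/S.$$

The force $b_{ij}(v_j-v_i)$, extended by zero where $S=0$, is locally Lipschitz. Each initial state thus has a unique maximal solution on an interval $[0,T)$. Solutions with $S(v^0)=0$ are trivial, and all others have $S>0$ on $[0,T)$. If $S$ is bounded and all distances are bounded away from $\delta$, then $T=\infty$.

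When $T<\infty$, we say that the solution *collides* if $S(x)$ stays bounded, and that it *escapes* if $S(x(t))\to\infty$ as $t\uparrow T$.

*The Impulse Estimate:* The relevant condition on $f$ is
$$\int_{d_0}^{d_0+1}\sqrt f=\infty,\qquad\text{equivalently}\qquad\int_\delta^{\delta+1}\sqrt h=\infty.\tag{4}$$

**Lemma 3.** Let (4) hold, and let $\rho$ be the distance between two agents. If $\int_0^TS\,dt<\infty$ and $\int_0^Th(\rho)(\dot\rho^-)^2S^{-1}dt<\infty$, then $\inf_{[0,T)}\rho>\delta$.

*Proof.* By the Cauchy–Schwarz inequality,
$$\int_{\rho(t)}^{\rho(0)}\sqrt h\le\int_0^T\sqrt{h(\rho)}\,\dot\rho^-dt\le\Big(\int_0^T\frac{h(\rho)(\dot\rho^-)^2}{S}dt\Big)^{1/2}\Big(\int_0^TS\,dt\Big)^{1/2}.\qquad\blacksquare$$

## III. NETWORKS OF CUCKER-SMALE TYPE WITH SINGULAR REPULSION

### A. The Square Root Criterion

**Theorem 4.** Consider (2) under Assumptions 1 and 2.

1. Suppose that (4) fails, $n\ge3$ and $r\ge1$. Then, for a non-empty open set of initial states, $T<\infty$, the velocities stay bounded and $\rho_{12}(t)\to\delta$ as $t\uparrow T$.
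2. Suppose that (4) holds and $r=1$. Then every solution with $T<\infty$ escapes.

*Proof.* *a) Collision:* Take a reference state on the first coordinate axis, with consecutive gaps $\delta,\hat q,2\delta,\dots,2\delta$, where $\hat q\in(\delta,2\delta)$. Let $v_3=-e_1$ and let all other velocities vanish. Write $\rho=\rho_{12}$, $u=v_2-v_1$ and
$$\dot u=-(b_{12}+b_{21})u+g.$$
The remainder $g$ is continuous near the reference state. At that state,
$$\langle e_1,g\rangle\le\bar w+c_{13}h(\hat q+\delta)-c_{23}h(\hat q).$$
Fix $\hat q$ so close to $\delta$ that the right side is at most $-2$. For small times, in a small neighborhood of the reference state,
$$\ddot\rho=(c_{12}+c_{21})\frac{h(\rho)\dot\rho^2}S+\frac{\langle x_2-x_1,g\rangle}\rho+\frac{\|u\|^2-\dot\rho^2}\rho\le Cf(\rho^2)\dot\rho^2-1.$$

Start near the reference state with $\dot\rho<0$. The last inequality preserves this sign. Hence $b_{12},b_{21}>0$ and $\frac d{dt}\|u\|\le\|g\|\le C$. The derivatives of $c_{21}v_1+c_{12}v_2$ and of $v_3,\dots,v_n$ are bounded. So there is $t_*>0$ such that all these solutions, if they start close enough, remain in the neighborhood up to time $\min\{T,t_*\}$.

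Put $a=-\dot\rho$ and $a_*(\rho)=(2Cf(\rho^2))^{-1/2}$. Then $a_*(\rho(t))$ is non-increasing, and $\dot a\ge\frac12$ whenever $a\le a_*$. Thus $a\ge a_*(\rho)$ from time $2a_*(\rho(0))$ onwards, and
$$\min\{T,t_*\}\le2a_*(\rho(0))+\int_\delta^{\rho(0)}\frac{d\rho}{a_*(\rho)}.$$
Since (4) fails, the right side is less than $t_*$ when $\rho(0)$ is close to $\delta$. Then $T<t_*$. The decreasing function $\rho$ must tend to $\delta$, because otherwise the solution would continue.

*b) Escape is the only alternative:* Label the agents from left to right and put $p_k=x_{k+1}-x_k$. Choose $m_i>0$ with $m_kc_{k,k+1}=m_{k+1}c_{k+1,k}$. Set
$$\phi_k=m_kc_{k,k+1}h(p_k)\dot p_k^2/S\ge0,\qquad\phi_0=\phi_n=0.$$
Non-consecutive agents are more than $2\delta$ apart, so $m_i\dot v_i=\phi_{i-1}-\phi_i+O(S)$.

For a block $A=\{a,\dots,b\}$ with $a<b$, define
$$\Theta_A=\sum_{a\le i<j\le b}m_im_j\big(x_j-x_i-(j-i)\delta\big)>0.$$
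Summation by parts gives
$$\ddot\Theta_A=\sum_{a\le k<b}(m_k+m_{k+1})\phi_k+O(S+\phi_{a-1}+\phi_b).\tag{5}$$

Let $T<\infty$ and $I(t)=\sum_k\int_0^t\phi_k$. Gronwall's inequality gives $S\le C(1+I)$. If $I$ were bounded, Lemma 3 would allow us to continue the solution. Hence $I\to\infty$. Since $I$ is monotone and $T$ is finite, $\int_0^tS=o(I(t))$. By (5), $\dot\Theta_{[n]}\ge cI$ near $T$. So $\Theta_{[n]}$ has a limit, and we are done if it is infinite.

If the limit is finite, then $I$ and $S$ are integrable and every gap converges. For a gap with limit greater than $\delta$, the function $\phi_k\le CS$ is integrable. Some $\phi_k$ is not integrable. Let $A$ be the maximal block containing $k,k+1$ whose gaps all tend to $\delta$. Then (5) gives $\dot\Theta_A\to+\infty$, which is incompatible with $0<\Theta_A\to0$. $\blacksquare$

### B. The Critical Asymmetry for Three Agents

**Assumption 5.** There are three agents, and the weights are positive constants. The weights and gains are invariant under exchanging the labels $1$ and $3$. Moreover, $w_{23}>w_{13}$.

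The parameter of interest is
$$\kappa=\frac{c_{21}}{c_{12}}=\frac{c_{23}}{c_{32}}.$$
It measures how much more strongly the middle agent reacts than its neighbors do. Let $y^*$ be the unique positive root of the first equation below, and define
$$\log y^*=(1+y^*)\Big(\sqrt{1+2/y^*}-1\Big),\qquad\sigma^*=\sqrt{1-(1+y^*)^{-2}},\qquad\kappa^*=\frac{\sigma^*}{1-\sigma^*}.\tag{6}$$
Numerically, $y^*\approx3.1746$ and $\kappa^*\approx33.35$.

**Theorem 6.** Consider (2) under Assumptions 2 and 5, and let (4) hold.

1. If $r=1$ and $\kappa<\kappa^*$, every solution with $x_1^0<x_2^0<x_3^0$ is global, flocks, and satisfies $\inf_t\min_{i\ne j}\rho_{ij}>\delta$.
2. If $r=1$ and $\kappa>\kappa^*$, a non-empty open set of such initial states gives $T<\infty$, with $S(x(t))\to\infty$ and $S(v(t))\to\infty$ as $t\uparrow T$.
3. If $\kappa\ge150$, then for every $r\ge2$ the same escape occurs from a non-empty open subset of $\mathbb R^{6r}$.

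We first introduce suitable coordinates. After rescaling $f$, we may assume
$$c_{21}=\sigma:=\frac\kappa{1+\kappa},\qquad c_{12}=\theta:=1-\sigma.$$
Put $\eta=w_{23}-w_{13}$ and $\omega=w_{12}+w_{21}+w_{13}$, so that $\omega>\eta>0$. Let $X=x_2-x_1$, $Z=x_3-x_2$, $u=\dot X$ and $z=\dot Z$. Let $\beta_1,\beta_2,\beta_3$ be the values of $h(\rho)\dot\rho/S$ for $\rho=\rho_{12},\rho_{23},\rho_{13}$. Then
$$\begin{aligned}\dot u&=\beta_1u-\sigma\beta_2z+c_{13}\beta_3(u+z)-\omega u+\eta z,\\ \dot z&=\beta_2z-\sigma\beta_1u+c_{13}\beta_3(u+z)-\omega z+\eta u.\end{aligned}\tag{7}$$
The system is invariant under the *mirror* $(X,u)\leftrightarrow(Z,z)$.

Let $p=X^{(1)}$ and $q=Z^{(1)}$. Fix $R>\delta$ such that $h\le\eta/2$ on $[R,\infty)$. We call $\{p<R\}$ the left zone and $\{q<R\}$ the right zone. To describe a visit to the left zone we use
$$W=z+\sigma u,\qquad N=W^{(1)}>0,\qquad s=u^{(1)}/N.$$
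Departure from collinear motion is measured by
$$\hat W=\frac WN,\qquad D=u-sW,\qquad\gamma=\frac{\|D\|}N,\qquad\chi=\|\hat W-e_1\|+\|X-p\hat W\|+\|Z-q\hat W\|.$$
For $r=1$ we have $\gamma=\chi=0$.

The singular coefficient $\beta_1$ cancels in $\dot W$. Thus $\dot W=a_1u+a_2W$, with scalars $a_1,a_2$ that are bounded while $\rho_{23},\rho_{13}\ge R$. It follows that
$$\dot{\hat W}=\frac{a_1D}N,\qquad\frac d{dt}(X-p\hat W)=D-p\dot{\hat W},\qquad\frac d{dt}(Z-q\hat W)=-\sigma D-q\dot{\hat W}.\tag{8}$$
The vector $ND=z^{(1)}u-u^{(1)}z$ consists of Wronskians of (7). Hence
$$\frac d{dt}(ND)=(\beta_1+\beta_2+2c_{13}\beta_3-2\omega)\,ND.\tag{9}$$

The velocity spread in the first coordinate is $N\mathcal S(s)$, where
$$\mathcal S(s)=\max\{|s|,|1-\sigma s|,|1+\theta s|\}\ge1.$$
Define the increasing $C^1$ bijection
$$G(s)=s\exp\int_0^s\frac{\mathcal S(\xi)-1}\xi\,d\xi$$
of $\mathbb R$. It satisfies $sG'=\mathcal SG$ and $G'(0)=1$. Explicitly,
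$$G(s)=\begin{cases}se^{-\sigma s},&-1/\theta\le s\le0,\\ se^{\theta s},&0\le s\le1/\sigma,\\ \sigma^{-1}e^{s-1},&s\ge1/\sigma.\end{cases}\tag{10}$$
For $y\in[0,\kappa]$, define $B(y)$ by $G(B(y))=-G(-y/\sigma)$. If either $B(y)$ or $1+y+\log y$ is at least $1/\sigma$, then (10) gives
$$B(y)=1+y+\log y.$$
Finally, put $\tau(N)=N^{-1/2}\log N$.

The theorem rests on two lemmas, both proved in the Appendix. The first is the rebound law.

**Lemma 7.** Suppose that $p=R$ and $-1/\theta\le s<0$ at time $t_0$, and mark values at $t_0$ with a subscript $0$. The following hold, uniformly in the remaining data, in the limit
$$q_0\to\infty,\qquad N_0\to\infty,\qquad\chi_0+\gamma_0N_0\tau(N_0)\to0.$$

1. The solution exists up to a first time $t_1>t_0$ with $p=R$, and $t_1-t_0\le\tau(N_0)$.
2. On $[t_0,t_1]$ we have $p>0$, $q\ge q_0$, $N=(1+o(1))N_0$ and $\gamma\le C\gamma_0$.
3. At the exit, $s(t_1)=B(-\sigma s_0)+o(1)$.
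4. If $s_0\le-1$, then $\gamma(t_1)\le(1+o(1))\,|s(t_1)/s_0|\,\gamma_0$.

Write $y=-\sigma s_0$. The agents leave the zone with
$$u^{(1)}=(B+o(1))N_0,\qquad z^{(1)}=-(\sigma B-1+o(1))N_0.$$
If these velocities persist until the right zone is reached, the mirrored state has $N$ multiplied by $\lambda$, has $y$ replaced by $\Pi$, and has $(q-R)/N$ multiplied by $\mu$, where
$$\lambda(y)=\sigma+(1-\sigma^2)B,\qquad\Pi(y)=\frac{\sigma(\sigma B-1)}\lambda=\frac B\lambda-1,\qquad\mu(y)=\frac B{\lambda(\sigma B-1)}.\tag{11}$$
The functions $B,\lambda,\Pi$ are continuous and increasing on $[0,\kappa]$. Also $\Pi<\sigma^2/(1-\sigma^2)<\kappa$.

**Lemma 8.** If $\kappa<\kappa^*$, then $\mu>1$ at every fixed point of $\Pi$. If $\kappa>\kappa^*$, there is a fixed point $y_+>y^*$ at which
$$\lambda>1,\qquad\mu=\frac{\sigma B}{y_+\lambda^2}<1,\qquad0<\Pi'<1.$$
If $\kappa\ge150$, then also $\lambda\mu^2<1$ at $y_+$.

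*Proof of Theorem 6.* Steps a) to d) prove part 1. Steps e) and f) prove parts 2 and 3.

*a) Reduction to unbounded impulse:* Let $r=1$, $L=p+q$ and $V=u+z$. Put
$$\phi_1=\frac{h(p)u^2}S,\qquad\phi_2=\frac{h(q)z^2}S,\qquad\phi_3=\frac{h(L)V^2}S.$$
These are non-negative and at most $h(p)|u|$, $h(q)|z|$, $h(L)|V|$, respectively. With $\alpha=\omega-\eta>0$, system (7) becomes
$$\dot V=\theta(\phi_1+\phi_2)+2c_{13}\phi_3-\alpha V,\qquad\frac d{dt}(u-z)=(1+\sigma)(\phi_1-\phi_2)-(\omega+\eta)(u-z).\tag{12}$$

Let $I(t)=\int_0^t(\phi_1+\phi_2+\phi_3)$. If $I$ is bounded, then (12) is a stable linear system with integrable input. So $S$ is bounded and integrable. Lemma 3 gives uniform separation and $T=\infty$. Then $S\to0$ and $L$ is bounded, as required.

Suppose from now on that $I\to\infty$. We seek a contradiction.

First, $L\to\infty$. For $T<\infty$ this is Theorem 4. For $T=\infty$ it follows from $\dot L+\alpha L\ge cI-C$. Hence $V>0$ at some time, and by (12) at all later times. We consider only times so late that $V>0$ and $L>2R$.

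With $K=(1+\sigma)/\theta$, equations (12) give
$$\frac d{dt}\big(KV-|u-z|\big)\ge-\alpha\big(KV-|u-z|\big)$$
almost everywhere. Therefore $S\le C(V+1)$.

*b) The visits alternate forever:* If $q\ge R$ and $u\le0$, then $S=z>0$. By the choice of $R$,
$$\dot u\ge\phi_1+\omega|u|+\eta z/2>0.\tag{13}$$
So, while $q\ge R$, the only possible sign change of $u$ is from negative to positive. The mirror statement holds for $z$ while $p\ge R$.

Suppose that $q\ge R$ at all late times. Then $u$ eventually has constant sign. Since $L$ increases, $\phi_3$ is integrable. There are two cases.

- If $u<0$, then $q$ increases, so $\phi_2$ is integrable. By (13), so is $\phi_1$.
- If $u>0$, then $p$ increases, so $\phi_1$ is integrable. If $p$ exceeds $R$, then $q$ is eventually monotone and $\phi_2$ is integrable. If not, then $|z|\le z+2u$ gives $\int\phi_2\le\int h(q)\,dq+\eta\int dp<\infty$.

Both cases contradict $I\to\infty$. By symmetry, each zone is visited at arbitrarily late times. By (13), the visits alternate.

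*c) The flights:* Consider a flight $[t_a,t_b]$ from an exit of the left zone to the next entry into the right zone. The sign property gives $z<0$ throughout, and hence $u>|z|$. The mirror of (13) reads $\dot z\ge\omega|z|+\eta u/2$. Together with $\dot V\ge-\alpha V$ and $u\ge V$, it shows that $|z|$ decreases and that
$$q(t_a)-R\le\frac{|z(t_a)|}\omega,\qquad\frac d{dt}\frac{|z|}V\le-\frac\eta2.\tag{14}$$
In particular, $|z|/u$ decreases. Since $p,q,L$ are monotone and at least $R$ during the flight, (12) also gives $V(t_b)\le V(t_a)+C$.

By (14), $S(t_a)\to\infty$ along successive flights. Step a) then gives $V(t_a)\ge cS(t_a)$. So $|z|/V$ is bounded at $t_a$, and by (14) the flight durations are bounded. Consequently $V(t_b)\ge cV(t_a)\to\infty$.

At $t_b$, the mirrored variables are $N=V+\theta|z|\to\infty$ and $s=z/N\in(-1/\theta,0)$. Lemma 7 therefore applies to all late visits.

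*d) The contradiction:* Number the visits by $k$, and mirror the system so that the current visit is on the left. Let $N_k$, $q_k$ and $y_k=-\sigma s_k$ be the values at entry, and put $\ell_k=(q_k-R)/N_k$.

During the next flight, $\sigma|z|/(u-\sigma|z|)$ and $|z|$ decrease, and $V$ gains at most a constant. Lemma 7 thus gives
$$y_{k+1}\le\Pi(y_k)+o(1),\qquad N_{k+1}\le(\lambda(y_k)+o(1))N_k.$$
Also $q_{k+1}-R=\int u\,dt$ and $\int|z|\,dt\ge q_k-R$, where the integrals are over the flight. Hence
$$q_{k+1}-R\ge\frac u{|z|}(t_a)\,(q_k-R),\qquad\text{where}\quad\frac{|z|}u(t_a)=\sigma-\frac1{s(t_a)}.$$

The number $\bar y=\limsup y_k$ satisfies $\bar y\le\Pi(\bar y)$. Since $\Pi(\kappa)<\kappa$, there is a fixed point $\hat y\ge\bar y$. Monotonicity of $B$ and $\lambda$, together with Lemma 8, yields
$$\liminf_k\frac{\ell_{k+1}}{\ell_k}\ge\frac1{\lambda(\hat y)\big(\sigma-1/B(\hat y)\big)}=\mu(\hat y)>1.$$
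So $\ell_k\to\infty$. But (14) and Lemma 7 give $\ell_k\le|z(t_a)|/(\omega N_k)\le C$. This proves part 1.

*e) One cycle above the threshold:* Let $\kappa>\kappa^*$. Choose constants
$$1<\lambda_-<\lambda(y_+)<\lambda_+,\qquad\mu(y_+)<\mu_+<1,\qquad\max\{\mu_+,\lambda_-^{-1/2}\}<\nu<1.$$
If $\kappa\ge150$, the inequality $\lambda\mu^2<1$ lets us also require $\lambda_+\mu_+\nu<1$.

Take a small closed interval $\mathcal I$ around $y_+$ that $\Pi$ maps into its interior. We may assume that $\lambda_-<\lambda<\lambda_+$ on $\mathcal I$, and that both $\mu$ and $\sigma B/(y\lambda^2)$ are less than $\mu_+$ there.

Write $y=-\sigma s$, $\ell=(q-R)/N$ and $\tau=\tau(N)$. Call a state with $p=R$ *admissible* if
$$y\in\mathcal I,\qquad q\ge\Lambda,\qquad N\ge\Lambda,\qquad\ell\le1/\Lambda,\qquad\chi+\gamma N\tau\le1/\Lambda.$$
We claim that, for large $\Lambda$, an admissible state reaches the right zone within time $C(\ell+\tau)$, and that the mirrored entry state satisfies
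$$\begin{gathered}y'\in\mathcal I,\qquad\lambda_-N\le N'\le\lambda_+N,\qquad q'-R\ge(q-R)/\sigma,\\ \ell'\le\mu_+(\ell+2\tau),\qquad\gamma'\le\mu_+\gamma,\qquad\chi'\le\chi+C\gamma N(\ell+\tau).\end{gathered}\tag{15}$$
Here $C$ is independent of $\Lambda$, and $o(1)$ below refers to $\Lambda\to\infty$.

Apply Lemma 7. Since $\frac d{dt}(q+\sigma p)=N$, the exit value $q_e$ of $q$ lies in $[q,q+2N\tau]$. While $p,q\ge R$, the coefficients of (7) are bounded. Over a time $o(1)$, therefore, $u^{(1)}$ and $z^{(1)}$ change by $o(N)$, and $ND$ changes by a factor $1+o(1)$. So the flight lasts
$$(1+o(1))\frac{q_e-R}{(\sigma B-1)N}=o(1).$$
It ends with
$$q'-R=\Big(\frac B{\sigma B-1}+o(1)\Big)(q_e-R),\qquad N'=(\lambda+o(1))N,\qquad y'=\Pi(y)+o(1).$$
The last part of Lemma 7 gives $\gamma'\le(1+o(1))\,\sigma B\gamma/(y\lambda^2)$.

It remains to estimate $\chi$. Throughout the cycle, $p+q\le CN(\ell+\tau)$, so (8) gives $|\dot\chi|\le C\gamma N$. Mirroring replaces $W$ by
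$$u+\sigma z=N'\hat W+(1-\sigma^2)D.$$
This changes $\hat W$ by $O(\gamma)$, and $\chi$ by $O(\gamma(1+p+q))$. The claim follows.

*f) Escape:* As long as the entry states are admissible, (15) gives
$$\lambda_-^kN_0\le N_k\le\lambda_+^kN_0,\qquad\ell_k+\tau(N_k)\le C\big(\ell_0+\tau(N_0)\big)\nu^k.$$
If $r=1$, then $\gamma=\chi=0$. If $r\ge2$ and $\kappa\ge150$, then $\lambda_+\mu_+\nu<1$ gives
$$\chi_k+\gamma_kN_k\tau(N_k)\le\chi_0+C\gamma_0N_0\big(\ell_0+\tau(N_0)\big).$$

Choose $y_0$ in the interior of $\mathcal I$ and $q_0>\Lambda$. Then take $N_0$ large, and finally $\chi_0,\gamma_0$ small. By induction, every entry state is admissible. The cycle durations are summable, while $q_k$ and $N_k$ grow geometrically. During cycle $k$ we have $p+q\ge q_k$ and $S\ge cN_k$. Hence $T<\infty$ and both spreads tend to infinity.

These initial states contain a relatively open subset of the hypersurface $\{p=R\}$, which the flow crosses transversally. Flowing for short times produces the required open set. $\blacksquare$

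**Remark 9.** With constant positive weights, every initial state satisfies (3). Indeed, take $\psi=\min w_{ij}$ on a long enough interval and $\psi=0$ beyond it. So for each $f$ in Assumption 2, either Theorem 4 or Theorem 6 contradicts the statement in [1]. One may take $d_0=1$, so that it does not matter whether $d_0$ bounds the distance or its square. The argument in [1] differentiates a functional built from time-dependent indices, and does not account for its jumps when those indices switch.

### C. Collision-Free Flocking by Braking

Escape is driven by the negative values of $b_{ij}$. Removing them gives
$$\dot x_i=v_i,\qquad\dot v_i=\sum_{j\ne i}(w_{ij}+b_{ij}^+)(v_j-v_i).\tag{16}$$

**Theorem 10.** Let Assumptions 1 and 2 hold, with $n\ge3$ and $r\ge1$. All solutions of (16) are global if and only if (4) holds. If (4) holds and
$$S(v^0)<n\int_{S(x^0)}^\infty\psi,$$
then $S(v(t))\to0$ exponentially, $S(x(t))$ is bounded, and $\inf_{t\ge0}\min_{i\ne j}\rho_{ij}(t)>\delta$.

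*Proof.* Step a) of Theorem 4 applies unchanged to (16), because the pairs used there are approaching. So (4) is necessary. Assume it from now on.

*a) Alignment:* The weights in (16) are at least $\psi(S(x))\ge0$. Hence the velocities stay in their initial coordinate box. Evaluating (16) at the extreme agents gives, almost everywhere,
$$\frac d{dt}S(v)\le-n\psi(S(x))S(v),\qquad\frac d{dt}S(x)\le S(v).$$
So $S(v)+n\int_0^{S(x)}\psi$ is non-increasing. Under the stated condition, $S(x)\le d^*$ for some $d^*$ with $\psi(d^*)>0$, and $S(v)$ decays exponentially. Thus $\int_0^TS<\infty$, both under that condition and whenever $T<\infty$.

*b) Separation:* Fix a coordinate $l$, and sort the numbers $v_i^{(l)}$ as $y_1\le\dots\le y_n$. Put
$$\Gamma=2\max_{i\ne j}\frac{c_{ij}}{c_{ji}},\qquad\Phi=\sum_k\Gamma^ky_k.$$
The function $\Phi$ is bounded and locally Lipschitz. For almost every $t$, each $\dot y_k$ equals the acceleration of the agent of rank $k$.

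If agents $i,j$ have ranks $k<k'$, their braking terms contribute to $\dot\Phi$ the amount
$$\big(\Gamma^kb_{ij}^+-\Gamma^{k'}b_{ji}^+\big)(y_{k'}-y_k)\le-c\,(b_{ij}^++b_{ji}^+)\,|v_i^{(l)}-v_j^{(l)}|.$$
Here we used $b_{ij}^+/b_{ji}^+=c_{ij}/c_{ji}$ when these terms are non-zero. The terms with $w_{ij}$ contribute $O(S)$. Integrating and summing over $l$ gives
$$c_{ij}\int_0^T\frac{h(\rho_{ij})(\dot\rho_{ij}^-)^2}S\,dt\le\int_0^Tb_{ij}^+\|v_i-v_j\|\,dt\le C\Big(1+\int_0^TS\,dt\Big).$$
Lemma 3 now excludes $T<\infty$, and gives uniform separation under the flocking condition. $\blacksquare$

## IV. EXAMPLES

### A. Power Laws

For $f(\xi)=(\xi-d_0)^{-\varphi}$ with $\varphi>1$, condition (4) holds exactly when $\varphi\ge2$. The collision avoidance example in [1, Section IV] uses five agents in the plane, $\varphi=1.5$, and gains in $(1,2)$. By Theorem 4, that network has an open set of colliding initial states.

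### B. An Escaping Chain

Take $f(\xi)=(\xi-1)^{-2}$. Let $w_{13}=w_{31}=w>0$, and let all other weights equal $2w$. Let $c_{21}=c_{23}=\kappa$, and let all other gains equal $1$. The alignment weights are symmetric, and Theorem 6 applies however large $w$ is.

The table lists rounded values at the fixed point $y_+$, computed from the formulas in the proof of Lemma 8.

| $\kappa$ | $y_+$ | $\lambda$ | $\mu$ | $\lambda\mu^2$ |
|---|---|---|---|---|
| 33.35 | 3.175 | 1.277 | 1.000 | 1.277 |
| 40.9 | 4 | 1.277 | 0.955 | 1.166 |
| 63.3 | 6 | 1.256 | 0.914 | 1.050 |
| 155 | 12 | 1.191 | 0.904 | 0.973 |

At $\kappa\approx63$, each rebound raises the speeds by about $26\%$ and shortens the next flight by about $9\%$.

## V. DISCUSSION

The rebound law $G(s_{\rm out})=-G(s_{\rm in})$ shows where the energy comes from. For $\kappa=1$ the function $G$ is odd, and the limiting rebound is elastic. For $\kappa>1$, the middle agent widens the velocity spread more on its way in than on its way out, at equal relative speed. Since the force is divided by this spread, the braking is weaker than the subsequent acceleration. Theorem 6 determines when this gain outpaces the growth of the distances.

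### A. Higher Dimensions

Motion along a coordinate axis is invariant, so escaping solutions exist in every dimension for all $\kappa>\kappa^*$. Our proof of their transversal stability uses only $\lambda\mu^2<1$, and the value $150$ is not optimal. We have not proved flocking below $\kappa^*$ for $r\ge2$. Nor have we shown that (4) excludes collisions for (2) in those dimensions. Theorem 10 has no such restriction.

### B. Other Networks

The inequality $w_{23}>w_{13}$ supplies the small force that releases a braked pair. Its size does not enter the rebound law, but its sign is essential to our proof. The corresponding threshold for larger networks or decaying weights remains open, as does the case $\kappa=\kappa^*$.

## APPENDIX

*Proof of Lemma 7.* Write $\rho=\rho_{12}$ and define
$$E=e^{H(\rho)/N}\ge1,\qquad Y=E\,G(s),\qquad P=\frac\eta N\int_\rho^{2R}e^{2H(\xi)/N}d\xi,\qquad\mathcal E=\tfrac12Y^2+P.$$
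We show that $\mathcal E$ is almost conserved. Initially, $E=1+o(1)$ and $P=o(1)$.

Put $M=1+G(-1/\theta)^2$. Let $J$ be the maximal interval starting at $t_0$, contained in $[t_0,T)$ and of length at most $\tau(N_0)$, on which
$$0<p\le R,\qquad\tfrac12N_0\le N\le2N_0,\qquad\mathcal E\le M,\qquad E\gamma\le K\gamma_0.\tag{17}$$
The constant $K$ is fixed in step d). All estimates below are uniform on $J$.

*a) Geometry:* Since $q+\sigma p$ increases and $p\le R$, we have $q\ge q_0$. Hence $\beta_2,\beta_3=o(1)$. Integrating (8) and using $\gamma_0N_0\tau(N_0)\to0$ gives
$$\hat W=e_1+o(1),\qquad X=pe_1+o(1).$$
Thus $p>\delta/2$, $\rho<2R$ and $P\ge0$. So $Y$ and $s$ are bounded, and $|s|$ is comparable to $|Y|/E$. Moreover $\dot N=O(N)$, so $N=(1+o(1))N_0$.

The velocity spreads in the other coordinates are $o(N)$, so $S=N\mathcal S(s)$. From $u=Ns\hat W+D$ we get $\dot\rho/N=(1+o(1))s+O(\gamma)$. Since $s=G(s)+O(s^2)$, it follows that
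$$E\dot\rho/N=Y+O(1/E)+o(1).\tag{18}$$

*b) The equation for $Y$:* The first coordinate of (7) gives
$$\dot s=\beta_1s+\eta+O(|s|)+o(1).$$
The definition of $E$ gives
$$\frac d{dt}\log E=-\mathcal S(s)\beta_1+O(\log E).$$
Because $sG'=\mathcal SG$, the terms containing $\beta_1$ cancel in $\dot Y$. Using $G'(s)=1+O(|s|)$, we obtain
$$\dot Y=(\eta+o(1))E+O\big(|Y|(1+\log E)\big).\tag{19}$$

In particular $\dot Y\ge\eta E/2-C$, so $\int_JE\,dt\le C$. For every $\varepsilon>0$ we have $1+\log E\le\varepsilon E+C_\varepsilon$, and $|J|\to0$. Therefore
$$\int_JE\,dt\le C,\qquad\int_J(1+\log E)\,dt=o(1).\tag{20}$$

*c) The adiabatic invariant:* Since $H$ decreases, the dependence of $P$ on $N$ contributes $O(P(1+\log E))$ to $\dot P$. By (18),
$$\dot P=-\eta E^2\dot\rho/N+O(1+\log E)=-\eta EY+o(1)E+O(1+\log E).$$
Adding $Y\dot Y$ from (19) and using (20) gives
$$\mathcal E=\mathcal E(t_0)+o(1)=\tfrac12G(s_0)^2+o(1).\tag{21}$$

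*d) The transversal invariant:* Put $Q(s)=G(s)/s>0$, with $Q(0)=1$. Then $Q'/Q=(\mathcal S-1)/s$ is bounded on the relevant range. So, almost everywhere,
$$\frac d{dt}\log Q(s)=(\mathcal S-1)\beta_1+O(1).$$
If $\gamma_0=0$, then $\gamma\equiv0$ by (9). Otherwise (9) gives $\frac d{dt}\log\|ND\|=\beta_1+O(1)$. Adding the three logarithmic derivatives yields
$$\frac d{dt}\log\big(EQ(s)\|ND\|\big)=O(1+\log E).$$
By (20) and $N=(1+o(1))N_0$,
$$EQ(s)\gamma=(1+o(1))Q(s_0)\gamma_0.\tag{22}$$
The bounds on $s$ depend only on $M$ and $G$. Hence $E\gamma\le C\gamma_0$ with $C$ independent of $K$, and we fix $K=2C$.

*e) Duration:* By (19), there is $Y_*>0$ such that $\dot Y\ge\eta E/2$ whenever $|Y|\le Y_*$. So $Y$ crosses $[-Y_*,Y_*]$ at most once, and $s$ changes sign at most once. Since $\dot p=Ns$ and $0<p\le R$,
$$\int_J|s|\,dt\le C/N_0.$$

The time spent with $|Y|\le N_0^{-1/2}$ is at most $CN_0^{-1/2}$. On the rest $J'$ of $J$,
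$$\int_{J'}\frac E{|Y|}\,dt\le C\log N_0.$$
To see this, use $E\,dt\le C\,dY$ where $|Y|\le Y_*$, and (20) elsewhere. Since $|s|E/|Y|\ge c$, the Cauchy–Schwarz inequality gives $|J'|\le C(\log N_0/N_0)^{1/2}$. Thus $|J|=o(\tau(N_0))$.

*f) Exit:* For $\delta<\rho<2R$,
$$\Big(\int_\rho^{2R}\sqrt h\Big)^2\le\int_\rho^{2R}he^{-2H/N}\int_\rho^{2R}e^{2H/N}\le\frac{N^2P}{2\eta}.$$
By (4) and $P\le M$, each solution keeps $\rho$ bounded away from $\delta$ on $J$. Its velocities are bounded, so it continues beyond $J$.

The bound on the length of $J$, and every constraint in (17) other than $p\le R$, have been improved. Hence $J$ ends at a time $t_1$ with $p=R$ and $s\ge0$. At that time $E=1+o(1)$ and $P=o(1)$. Equation (21) gives $G(s(t_1))=-G(s_0)+o(1)$, which is part 3.

If $s_0\le-1$, then $Q(s_0)/Q(s(t_1))=(1+o(1))|s(t_1)/s_0|$. Part 4 follows from (22). $\blacksquare$

*Proof of Lemma 8.* Since $\Pi(0)=-1$, a fixed point $y$ is positive. By (11) it has $\sigma B>1$, so $B=A:=1+y+\log y$. The fixed point equation becomes
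$$F(\sigma,y):=\sigma^2-\frac\sigma A-\frac y{1+y}=0.$$
For $A>0$ this has one positive root $\sigma=\Sigma(y)$. Conversely, if $\Sigma(y)=\sigma<1$, then $\sigma A>1$ and $y<\kappa$, so $y$ is a fixed point. Along the curve $\sigma=\Sigma(y)$,
$$\lambda=\frac A{1+y},\qquad\mu=\frac{\sigma(1+y)^2}{yA}=\frac{\sigma A}{y\lambda^2},\qquad\Pi'=\frac{\sigma(1+1/y)}{\lambda^2}=\frac\mu\lambda.$$

The inequality $\mu\le1$ means $\Sigma(y)\le yA/(1+y)^2$. Substituting the right side into $F$ shows that this is equivalent to $A\ge(1+y)\sqrt{1+2/y}$, that is, to
$$\log y\ge(1+y)\Big(\sqrt{1+2/y}-1\Big)=\frac{\xi^2+1}{\xi+1},\qquad\xi=\sqrt{1+2/y}>1.$$
The right side is positive and decreasing in $y$. So the root $y^*$ in (6) is unique and exceeds $1$. Furthermore, $\mu\le1$ exactly when $y\ge y^*$, with equality only at $y^*$. At that point $\Sigma(y^*)=\sigma^*$.

For $y\ge y^*$ we have $\lambda>1$ and $\mu\le1$, so $\Pi'<1$. Along the curve, $\partial_\sigma F>0$ and $\partial_yF=(\Pi'-1)/(1+y)^2<0$. Hence $\Sigma$ increases strictly on $[y^*,\infty)$, from $\sigma^*$ to $1$.

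If $\sigma<\sigma^*$, every fixed point therefore lies below $y^*$ and has $\mu>1$. If $\sigma>\sigma^*$, there is a fixed point $y_+>y^*$ with the stated properties.

Finally, $\lambda\mu^2=\sigma^2(1+1/y)^2/\lambda$. This is less than $1$ whenever
$$\log y\ge2+\frac3y+\frac1{y^2},$$
which holds for $y\ge11$. Since $F(150/151,11)>0$, we have $\Sigma(11)<150/151$. So $y_+>11$ for all $\kappa\ge150$. $\blacksquare$

## REFERENCES

[1] C. Somarakis, E. Paraskevas, J. S. Baras and N. Motee, "Convergence analysis of classes of asymmetric networks of Cucker-Smale type with deterministic perturbations," *IEEE Trans. Control Netw. Syst.*, doi:10.1109/TCNS.2017.2765824. Statements are quoted from arXiv:1605.02411.

[2] F. Cucker and S. Smale, "Emergent behavior in flocks," *IEEE Trans. Automat. Control*, vol. 52, 2007.

[3] S.-Y. Ha and J.-G. Liu, "A simple proof of the Cucker-Smale flocking dynamics and mean-field limit," *Commun. Math. Sci.*, vol. 7, 2009.

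[4] S. Motsch and E. Tadmor, "A new model for self-organized dynamics and its flocking behavior," *J. Stat. Phys.*, vol. 144, 2011.

[5] F. Cucker and J.-G. Dong, "A general collision-avoiding flocking framework," *IEEE Trans. Automat. Control*, vol. 56, 2011.

[6] J. A. Carrillo, Y.-P. Choi, P. B. Mucha and J. Peszek, "Sharp conditions to avoid collisions in singular Cucker-Smale interactions," arXiv:1609.03447.

[7] I. Markou, "Collision-avoiding in the singular Cucker-Smale model with nonlinear velocity couplings," arXiv:1807.00485.

[8] J. Jung, H. Kang, W. Lim and E. Shin, "Global existence and emergent dynamics of singular Cucker-Smale model on general digraphs," arXiv:2611.22255.

[9] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Trans. Automat. Control*, vol. 58, 2013.

[10] H. von Zeipel, "Sur les singularités du problème des $n$ corps," *Ark. Mat. Astron. Fys.*, vol. 4, 1908.

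[11] J. Mather and R. McGehee, "Solutions of the collinear four body problem which become unbounded in finite time," *Lecture Notes in Physics*, vol. 38, Springer, 1975.

[12] Z. Xia, "The existence of noncollision singularities in Newtonian systems," *Ann. of Math.*, vol. 135, 1992.

[13] A. Knauf and M. Quaschner, "Nondeterministic particle systems," arXiv:2411.04038.

[14] T. Zhou and L. P. Kadanoff, "Inelastic collapse of three particles," *Phys. Rev. E*, vol. 54, 1996.
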